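\documentclass[reqno]{amsart}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb R}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large A halving proof of R\'enyi entropy convergence for maxima\\ with an eventually monotone density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.4in}

\noindent{\bf Abstract:}
Let $\beta>1$, and let a distribution in a max domain of attraction have a density which belongs to $L^\beta$ and is nonincreasing near the right endpoint. Saeb's theorem says that the R\'enyi entropy of order $\beta$ of the linearly normalized sample maximum then converges to that of the limit law. We give a short elementary proof which treats the Fr\'echet, Weibull and Gumbel limits together and uses neither regular variation nor the von Mises conditions. The main step compares the maximum of $n$ observations with the maximum of $\lfloor n/2\rfloor$ observations.

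\vspace{0.2in}\noindent{\bf Keywords:} R\'enyi entropy, Sample maxima, Max domain of attraction, Monotone density.

\vspace{0.2in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17

\section{Introduction}

Let $M_n$ be the largest of $n$ independent random variables with distribution function (df) $F$. One writes $F\in\D(G)$, for a nondegenerate df $G$, when there are constants $a_n>0$ and $b_n\in\Real$ such that
\begin{equation}\label{doa}
G_n(x):=\Pr(M_n\le a_nx+b_n)=F^n(a_nx+b_n)\longrightarrow G(x)
\end{equation}
at the continuity points of $G$. After an affine change of variable, $G$ is one of the following, where $\alpha>0$ (see Resnick, 1987):
\[
\begin{array}{lll}
\text{Fr\'echet:} & \Phi_\alpha(x)=\exp(-x^{-\alpha}), & x>0;\\[2pt]
\text{Weibull:} & \Psi_\alpha(x)=\exp(-|x|^{\alpha}), & x<0;\\[2pt]
\text{Gumbel:} & \Lambda(x)=\exp(-e^{-x}), & x\in\Real.
\end{array}
\]
Their densities are denoted by $\phi_\alpha$, $\psi_\alpha$ and $\lambda$, or simply by $g$. In each case $G$ is continuous, so that (\ref{doa}) holds for every $x$, and $G'(x)=g(x)$ for $x\ne0$. Put $l(G)=\inf\{x:G(x)>0\}$ and $r(F)=\sup\{x:F(x)<1\}$. For $x>l(G)$, (\ref{doa}) forces $F(a_nx+b_n)\to1$, and since $-\log y\sim1-y$ as $y\to1$,
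\begin{equation}\label{tail}
T_n(x):=n\bigl(1-F(a_nx+b_n)\bigr)\longrightarrow T(x):=-\log G(x).
\end{equation}
If $F$ has a density $f$, then $M_n$ and $(M_n-b_n)/a_n$ have the respective densities
\begin{equation}\label{dens}
p_n=nF^{n-1}f\qquad\text{and}\qquad g_n(x)=a_np_n(a_nx+b_n).
\end{equation}

For $\beta>0$, $\beta\ne1$, the entropy of order $\beta$ of a density $p$, due to R\'enyi (1961), is
\[
H_\beta(p)=\frac1{1-\beta}\log\int_\Real p^\beta .
\]
All integrals are with respect to Lebesgue measure, and this article concerns $\beta>1$.

Information theoretic limit theorems were first studied for sums: see Linnik (1959), Brown (1982) and Barron (1986), and, for R\'enyi entropy, Cui and Ding (2010). For maxima, Ravi and Saeb (2014) consider Shannon entropy, Saeb (2018) R\'enyi divergence, and Johnson (2024) relative entropy in the Gumbel case. The convergence $H_\beta(g_n)\to H_\beta(g)$, for $\beta>1$ and an eventually decreasing $f\in L^\beta$, is the main theorem of Saeb (2014). The closest earlier result is that of de Haan and Resnick (1982): under the von Mises conditions, $g_n\to g$ in $L^p$ provided that $f,g\in L^p$. Sweeting (1985) shortened and extended this theory by working with an equivalent form of those conditions. An eventually nonincreasing density in a max domain of attraction satisfies the von Mises conditions (Resnick, 1987, Propositions 1.15--1.17), so Saeb's theorem can also be deduced from these more general results. That route rests on the description of the domains of attraction by regular variation, on the passage from there to the von Mises conditions, and on the $L^p$ theorem itself.

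Our purpose is to prove Saeb's theorem directly from (\ref{doa}), with none of these three ingredients. Section 2 states the theorem and describes the method, and Section 3 contains the proof. Appendix A evaluates the limits and is not needed for the proof. Appendix B recalls Scheff\'e's lemma, the only auxiliary result used, with its one line proof.

\section{Main Result}

\begin{thm}[Saeb, 2014, Theorem 2.1]\label{main}
Let $\beta>1$. Let $F\in\D(G)$ have a density $f$ which is nonincreasing on $(x_0,r(F))$ for some $x_0<r(F)$ and satisfies $\int_\Real f^\beta<\infty$. Then, for any norming constants satisfying (\ref{doa}),
\begin{itemize}
\item[(a)] $H_\beta(g_n)\to H_\beta(\phi_\alpha)$ if $G=\Phi_\alpha$;
\item[(b)] $H_\beta(g_n)\to H_\beta(\psi_\alpha)$ if $G=\Psi_\alpha$;
\item[(c)] $H_\beta(g_n)\to H_\beta(\lambda)$ if $G=\Lambda$.
\end{itemize}
In each case the limit is finite.
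\end{thm}

\begin{rem}\label{alpha}
The endpoint $r(F)$ may be finite or infinite, and $f$ need not be bounded or monotone to the left of $x_0$. We impose no condition on $\alpha$. In case (b) the hypotheses themselves force $\alpha\ge1$, because the proof of Lemma \ref{right} shows that $\psi_\alpha$ is bounded near $0$.
\end{rem}

The proof cuts $I_n=\int_\Real g_n^\beta$ at one fixed point $c$. To the right of $c$, monotonicity gives both convergence and a uniform bound. The difficulty lies to the left of $c$. There Saeb (2014) makes a second, moving cut where $-\log F\approx n^{-1/2}$, and works separately with the Fr\'echet and Gumbel types, using representation theorems and Potter-type inequalities to bound $a_n$ and to dominate $g_n$. We need no dominating function. The left part of $I_n$ is at most a small multiple of $I_{\lfloor n/2\rfloor}$ (Lemma \ref{left}). Hence $I_n$ is bounded, by induction, and the same inequality then shows that the left part is small.

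Several of the devices are classical. The inequalities (\ref{sandwich}) come from the usual proof of the monotone density theorem (Bingham et al., 1987, Theorem 1.7.2). The bound on $a_n/a_{\lfloor n/2\rfloor}$ is the easy part of Khinchin's convergence of types theorem (Resnick, 1987, Proposition 0.2). Both are proved below. A doubling bound controls a tail integral in Feller's treatment of Karamata's Tauberian theorem (Feller, 1971, Section XIII.5), and sample sizes $n$ and $2n$ are compared, for sums, by Brown (1982) and Barron (1986). Our contribution is Lemma \ref{left} and the induction based on it, which we have not seen used for this problem.

\section{Proofs}

Throughout this section the hypotheses of Theorem \ref{main} are in force and $I_n=\int_\Real g_n^\beta$. If $r(F)<\infty$ we take $f=0$ on $[r(F),\infty)$. Thus in all cases $f$ is nonincreasing on $(x_0,\infty)$ and $F(x_0)<1$.

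\begin{lem}\label{right}
For every $c>l(G)$,
\[
\lim_{n\to\infty}\int_c^\infty g_n^\beta=\int_c^\infty g^\beta<\infty .
\]
\end{lem}

\begin{proof}
Fix $d\in(l(G),c)$ and put $h_n(x)=na_nf(a_nx+b_n)$, so that $T_n(x)=\int_x^\infty h_n$. Since $F(a_nd+b_n)\to1$, for all large $n$ we have $a_nd+b_n>x_0$, and then $h_n$ is nonincreasing on $[d,\infty)$. Hence, for $x\ge c$ and $0<\delta\le c-d$,
\begin{equation}\label{sandwich}
\frac{T_n(x)-T_n(x+\delta)}{\delta}\le h_n(x)\le\frac{T_n(x-\delta)-T_n(x)}{\delta}.
\end{equation}
Let $n\to\infty$, using (\ref{tail}), and then let $\delta\to0$. This gives $h_n(x)\to-T'(x)=g(x)/G(x)$ for $x\ge c$, $x\neq0$. Therefore $g_n=h_nG_n^{1-1/n}\to g$ almost everywhere on $[c,\infty)$. Also $\int_c^\infty g_n\to\int_c^\infty g$ by (\ref{doa}), so $\int_c^\infty|g_n-g|\to0$ by Scheff\'e's lemma (Lemma \ref{scheffe}).

Taking $\delta=c-d$ in (\ref{sandwich}) shows that, for all large $n$,
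\[
g_n\le h_n\le\frac{T_n(d)}{c-d}\le B:=\frac{T(d)+1}{c-d}\qquad\text{on }[c,\infty).
\]
So $g\le B$ almost everywhere on $[c,\infty)$ as well. It follows that $\int_c^\infty g^\beta\le B^{\beta-1}$ and, by the mean value theorem,
\[
\int_c^\infty|g_n^\beta-g^\beta|\le\beta B^{\beta-1}\int_c^\infty|g_n-g|\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lem}\label{left}
There is a constant $K$ such that, for all $n\ge2$ and all $c\in\Real$,
\[
\int_{-\infty}^c g_n^\beta\le K\,G_n(c)^{\beta/2}\,I_{\lfloor n/2\rfloor}.
\]
\end{lem}

\begin{proof}
Put $m=\lfloor n/2\rfloor$. By (\ref{dens}),
\[
p_n=\frac nm\,F^{n-m}p_m\le3F^{n/2}p_m .
\]
Since $F^n\le G_n(c)$ on $(-\infty,a_nc+b_n]$ and $I_m=a_m^{\beta-1}\int_\Real p_m^\beta$, we get
\[
\int_{-\infty}^c g_n^\beta=a_n^{\beta-1}\int_{-\infty}^{a_nc+b_n}p_n^\beta
\le3^\beta\Bigl(\frac{a_n}{a_m}\Bigr)^{\beta-1}G_n(c)^{\beta/2}\,I_m .
\]
It remains to see that $a_n/a_m$ is bounded. Choose $s<t$ with $0<G(s)\le G(t)<1$, and then $u$ with $\sqrt{G(t)}<G(u)$. Note that $G(s)<\sqrt{G(s)}$. By (\ref{doa}), as $n\to\infty$,
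\[
F^m(a_mx+b_m)\to G(x)\qquad\text{and}\qquad F^m(a_nx+b_n)=G_n(x)^{m/n}\to\sqrt{G(x)} .
\]
As $F^m$ is nondecreasing, for all large $n$ we must have $a_ms+b_m<a_ns+b_n$ and $a_nt+b_n<a_mu+b_m$. Adding these gives $a_n(t-s)<a_m(u-s)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Each $I_n$ is finite, since $I_n\le n^\beta a_n^{\beta-1}\int_\Real f^\beta$. Because $G(c)\to0$ as $c\downarrow l(G)$, we can fix $c_0>l(G)$ with $KG(c_0)^{\beta/2}<1/2$. By Lemmas \ref{right} and \ref{left} with $c=c_0$, there are $A<\infty$ and $N\ge1$ such that
\[
I_n\le A+\tfrac12I_{\lfloor n/2\rfloor},\qquad n>N.
\]
By induction, $I_n\le S:=\max(2A,I_1,\dots,I_N)$ for all $n$. The same two lemmas now give, for every $c>l(G)$,
\[
\int_c^\infty g^\beta\le\liminf_{n\to\infty}I_n\le\limsup_{n\to\infty}I_n\le\int_c^\infty g^\beta+KS\,G(c)^{\beta/2}.
\]
Letting $c\downarrow l(G)$, we obtain $I_n\to\int_\Real g^\beta$. This limit lies in $(0,S]$, so taking logarithms proves (a), (b) and (c), with finite limits.
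\end{proof}

\appendix
\section{}

The limits in Theorem \ref{main} are computed in Saeb (2014, Lemma A.1). They can be written as a single formula. By Remark \ref{alpha}, only $\alpha\ge1$ occurs in the Weibull case.

\begin{lem}
Let $\beta>1$. Set $(\kappa,\gamma)=(\alpha,1/\alpha)$ if $g=\phi_\alpha$, $(\kappa,\gamma)=(\alpha,-1/\alpha)$ if $g=\psi_\alpha$ with $\alpha\ge1$, and $(\kappa,\gamma)=(1,0)$ if $g=\lambda$. With $q=1+(1+\gamma)(\beta-1)$,
\[
H_\beta(g)=-\log\kappa+\frac{\log\Gamma(q)-q\log\beta}{1-\beta}.
\]
\end{lem}

\begin{proof}
On $\{0<G<1\}$ we have $-T'=\kappa T^{1+\gamma}$ and $g=-T'e^{-T}$. The substitution $y=T(x)$ gives
\[
\int_\Real g^\beta=\kappa^{\beta-1}\int_0^\infty y^{q-1}e^{-\beta y}\,dy=\kappa^{\beta-1}\beta^{-q}\,\Gamma(q).\qedhere
\]
\end{proof}

\section{}

\begin{lem}[Scheff\'e, 1947]\label{scheffe}
Let $w_n$ and $w$ be nonnegative integrable functions on an interval. If $w_n\to w$ almost everywhere and $\int w_n\to\int w$, then $\int|w_n-w|\to0$.
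\end{lem}

\begin{proof}
Write $\int|w_n-w|=\int(w_n-w)+2\int(w-w_n)^+$ and apply dominated convergence to $(w-w_n)^+\le w$.
\end{proof}

\end{document}
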